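# The Exact Cost of Estimating the Weights in Least-Squares Identification of Markov Parameters from Multiple Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal weighting for least-squares estimation of Markov parameters depends on a noise model that is usually unknown. He, Rojas and Hjalmarsson showed that estimating it has a lower-order effect when the number $N$ of trajectories grows and their length $T$ is fixed. We determine this effect exactly, for Gaussian systems on innovations form with $n_u$ inputs and $n_y$ outputs. If the noise model is fitted to all samples, the estimation error is exactly zero-mean Gaussian given the residuals. This holds for every $T$, every $N\ge n_u+n_y$ and every system, stable or not, and it yields exact confidence regions from the classical $F$ and Wilks distributions. With white Gaussian inputs and long trajectories, the leading Markov parameters are estimated with effective sample size $(N-n_u-n_y)T$, against $(N-n_u)T$ for known weights. Finite-sample lower bounds show that both are minimax optimal over systems of unrestricted order, including the constant. Thus an unknown noise model costs $n_y$ trajectories. For a single-input single-output system, three trajectories suffice for uniformly consistent estimation and two do not.

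**Keywords:** Non-asymptotic identification, Markov parameters, weighted least-squares, exact confidence regions, minimax estimation.

## 1. Introduction

Finite-sample theory for linear system identification is most complete when the state is measured. Least-squares then attains the rate $(NT)^{-1/2}$ from $N$ trajectories of length $T$ without any stability assumption, once $N$ exceeds a multiple of the regressor dimension (Tu et al., 2022). Bounds matching the central limit theorem are also available (Zhou and Tu, 2026).

For partially observed systems, the usual target is the sequence of Markov parameters. Single-trajectory guarantees assume stability (Oymak and Ozay, 2019), marginal stability (Simchowitz et al., 2019; Bakshi et al., 2023) or a stabilizing controller (Al-Tawaha et al., 2026). Restarting the experiment removes such assumptions. Zheng and Li (2020) analyzed ordinary least-squares (OLS) in this setting, and He et al. (2024) obtained a smaller bound with weighted least-squares (WLS). Both results require $N\ge 8n_uT$, and both bounds grow with $T$. He et al. also estimated the optimal weighting matrix and found that, for fixed $T$, this changes the estimate by $\mathcal O(N^{-1})$. This agrees with classical theory, in which an independently parametrized noise model does not affect the open-loop Cramér–Rao bound for the plant (Ljung, 1999).

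However, the weighting matrix has $n_y^2(T-1)$ free parameters, so it need not come for free when the trajectories are long. This leads to the question studied here: *how much data is knowledge of the weighting matrix worth?*

We show that it is worth $n_y$ trajectories. Our estimator is that of He et al., except that the predictor is fitted at all time instants instead of only the last. There are three contributions.

1. Given the residuals, the error of WLS with estimated weights is exactly Gaussian with mean zero (Theorem 1).
2. The likelihood ratio for any initial segment of the Markov parameters has exactly the distribution that it would have in a regression with fixed regressors (Theorem 2).
3. For the first $k$ Markov parameters, we give finite-sample upper and lower bounds that agree to first order when $k\log(2k)=o(T)$ (Theorems 3 and 4). The effective sample size is $(N-n_u)T$ with known weights and $(N-n_u-n_y)T$ without them.

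The closest exact result we know for estimated weights concerns the growth curve model (Rao, 1967). It needs a common design and more replicates than time points. Unbiasedness of WLS with estimated weights is classically proved by symmetry (Kakwani, 1967), which does not give the distribution. Exact inference for dynamic models has been based on sign perturbations (Csáji et al., 2012), sample splitting (Dufour and Torrès, 2000), or simulation with maximization over nuisance parameters (Dufour and Jouini, 2006). Theorem 2 needs none of these.

Our tools are classical: conditioning in transformation models (Fisher, 1934; Fraser, 1968), the Hunt–Stein argument (Kiefer, 1957), and the generalized Schur algorithm (Kailath and Sayed, 1995). Group structure has also been used to study the existence of Gaussian maximum likelihood estimates (Améndola et al., 2021; Makam et al., 2021). To our knowledge, the consequences drawn here for identification are new.

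Section 2 describes the experiment. Section 3 derives the exact distributions, and Section 4 the cost of the weights. Section 5 gives examples, and Section 6 concludes.

*Notations:* The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, while $|\cdot|$ is an arbitrary seminorm. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries. The Wishart law $\mathcal W_p(\nu,\Sigma)$ has Laplace transform $M\mapsto\det(I+2M\Sigma)^{-\nu/2}$. We use two standard facts.

- **(F1)** (Anderson, 1955.) Let $X$ be centered Gaussian and $\phi\ge0$ nondecreasing. Then $\mathbb E\phi(|X+c|)\ge\mathbb E\phi(|X|)$ for every $c$. Hence $\mathbb E\phi(|X|)$ is nondecreasing in the covariance of $X$.
- **(F2)** (Davidson and Szarek, 2001, Theorem II.13.) For a standard Gaussian $r\times c$ matrix $Z$ with $r\le c$, each of the events $\|Z\|>\sqrt c+\sqrt r+\tau$ and $\sigma_{\min}(Z)<\sqrt c-\sqrt r-\tau$ has probability at most $e^{-\tau^2/2}$.

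## 2. Problem Statement

We observe $N$ rollouts of the system

$$
x^{(i)}_{t+1}=Ax^{(i)}_t+Bu^{(i)}_t+Ke^{(i)}_t,\qquad y^{(i)}_t=Cx^{(i)}_t+Du^{(i)}_t+e^{(i)}_t, \tag{1}
$$

for $0\le t<T$, with $x_0^{(i)}=0$. The innovations are i.i.d. $\mathcal N(0,\Sigma_e)$, with $\Sigma_e\succ0$, and are independent of the inputs. The state dimension and the system matrices are arbitrary. Put $n=n_u+n_y$.

We write sequences as matrix polynomials $f=\sum_{t<T}f_tz^t$, and **take all products modulo $z^T$**. A square polynomial with $f_0=I$ is then invertible. For $1\le k\le T$, let

$$
[f]_k=\begin{bmatrix}f_0&\cdots&f_{k-1}\end{bmatrix},\qquad 
\mathcal T_k(f)=\begin{bmatrix}f_0&f_1&\cdots&f_{k-1}\\ &f_0&\cdots&f_{k-2}\\ &&\ddots&\vdots\\ &&&f_0\end{bmatrix},
$$

and $\|f\|_F=\|[f]_T\|_F$. Then $[fg]_k=[f]_k\mathcal T_k(g)$ and $\mathcal T_k(fg)=\mathcal T_k(f)\mathcal T_k(g)$.

Let $u_t\in\mathbb R^{n_u\times N}$ have columns $u_t^{(i)}$, and define $y_t$ and $e_t$ likewise. The data satisfy

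$$
y=Gu+He,\qquad G=D+\sum_{t\ge1}CA^{t-1}Bz^t,\qquad H=I+\sum_{t\ge1}CA^{t-1}Kz^t. \tag{2}
$$

Every pair $(G,H)$ with $H_0=I$ arises in this way. To see this, take $A$ to be a block shift and $C=[I\ 0\ \cdots\ 0]$, and stack the coefficients in $B$ and $K$.

The goal is to estimate $[G]_k$. We allow $k<T$, since a realization of order $n_x$ needs only $k=2n_x+1$, however long the experiment is.

## 3. Identifying Markov Parameters

In this section, $u$ is any fixed input with $\operatorname{rank}u_0=n_u$, and $N\ge n$. Random inputs are covered by conditioning.

### 3.1 Weighted Least-Squares

With the optimal weighting, the WLS estimate is

$$
\hat G^*=\arg\min_X\|H^{-1}(y-Xu)\|_F^2 . \tag{3}
$$

This is a regression of $H^{-1}y$ on $U=\mathcal T_T(u)$. All outputs share the regressors, so an additional weight $\Sigma_e^{-1}$ would not change it. For a standard Gaussian $Z$,

$$
[H^{-1}(\hat G^*-G)]_T=\Sigma_e^{1/2}Z(UU^\top)^{-1/2}. \tag{4}
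$$

Formula (4) needs only $\operatorname{rank}u_0=n_u$.

When $H$ is unknown, we fit the predictor form of (1) by OLS and set

$$
(\hat a,\hat b)=\arg\min_{a_0=I,\ b}\|ay-bu\|_F^2,\qquad \hat H=\hat a^{-1},\qquad \hat G=\hat H\hat b,\qquad \hat e=\hat ay-\hat bu . \tag{5}
$$

Then $\hat G$ solves (3) with $\hat H$ in place of $H$. The inversion of $\hat a$ is the recursion used by He et al. (2024), and (5) is the method of Juang et al. (1993) with the maximal number of lags.

Each output equation has $d=nT-n_y$ unknowns. A fit at $t=T-1$ alone therefore needs $N\ge d$, whereas $N\ge n$ will be enough for (5).

### 3.2 Exact Distribution

For an $n_y\times N$ polynomial $v$, let $\Phi(v)\in\mathbb R^{d\times NT}$ consist of $U$ stacked on the last $T-1$ block rows of $\mathcal T_T(v)$. We identify a pair $\theta=(g,h)$ of polynomials of sizes $n_y\times n_u$ and $n_y\times n_y$, with $h_0=0$, with the matrix $[g_0\cdots g_{T-1}\ h_1\cdots h_{T-1}]$.

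**Theorem 1.** *The solution of (5) is almost surely unique. Let*

$$
\tilde\theta=\big(H^{-1}(\hat G-G),\ H^{-1}(\hat H-H)\big),\qquad \hat\Phi=\Phi(\hat e),\qquad R=[\hat e]_T[\hat e]_T^\top .
$$

*Then*

$$
\tilde\theta=\Sigma_e^{1/2}Z(\hat\Phi\hat\Phi^\top)^{-1/2}, \tag{6}
$$

*where $Z$ is standard Gaussian and independent of $\hat e$. Moreover, $R\sim\mathcal W_{n_y}(\nu,\Sigma_e)$ with $\nu=(N-n)T+n_y$.*

**Proof.** The idea is that the candidate residuals in (5) form an orbit of a volume-preserving group. Define

$$
\theta\cdot v=(I+h)v+gu,\qquad (g,h)\circ(g',h')=(g+g'+hg',\ h+h'+hh'). \tag{7}
$$

The pairs form a group $\Gamma$, and $\theta\cdot(\theta'\cdot v)=(\theta\circ\theta')\cdot v$. We will also use the subgroups

$$
\Gamma_k^g=\{\theta:[g]_k=0\},\qquad \Gamma_k^h=\{\theta:[h]_k=0\}.
$$

Let $\Gamma'$ be any of these groups, and let $d\theta$ be Lebesgue measure on its free coefficients. Let $\Phi'(v)$ consist of the corresponding rows of $\Phi(v)$. Omitting the zero columns of $\theta$, we have

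$$
[\theta\cdot v]_T=[v]_T+\theta\,\Phi'(v). \tag{8}
$$

Since $h_0=0$, the map $v\mapsto\theta\cdot v$ has a triangular linear part with unit diagonal, so it preserves Lebesgue measure. The same holds for left and right translation in $\Gamma'$, if the coefficients of $h$ are listed before those of $g$ and each in time order. Thus $d\theta$ is a two-sided Haar measure, and so it is also invariant under inversion.

The set of $v$ for which $\left[\begin{smallmatrix}u_0\\v_0\end{smallmatrix}\right]$ has rank $n$ is invariant and has full measure. On this set $\Phi'(v)$ has full row rank, by block triangularity. By (8), the action is free there and the orbits are affine subspaces. Hence $v=\vartheta(v)\cdot r(v)$ uniquely, where $r(v)$ is the point of least norm in the orbit. This point satisfies $[r]_T\Phi'(r)^\top=0$, so

$$
[\theta\cdot r]_T[\theta\cdot r]_T^\top=[r]_T[r]_T^\top+\theta\,\Phi'(r)\Phi'(r)^\top\theta^\top. \tag{9}
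$$

**Lemma 1.** *For each of the groups $\Gamma'$, with $r=r(e)$, the matrix $\Sigma_e^{-1/2}\vartheta(e)(\Phi'(r)\Phi'(r)^\top)^{1/2}$ is standard Gaussian and independent of $r$.*

To prove the lemma, let $\varphi$ be the density of $e$, and put

$$
\kappa(v)=\int_{\Gamma'}\varphi(\theta\cdot v)\,d\theta,\qquad \pi_v(d\theta)=\frac{\varphi(\theta\cdot v)}{\kappa(v)}\,d\theta . \tag{10}
$$

The Gaussian integral $\kappa$ is finite and positive, and it is constant on orbits by right invariance. For measurable $\chi\ge0$, the substitution $v=\theta\cdot e$ and invariance under inversion give

$$
\mathbb E\int\chi(\theta\cdot e)\,\pi_e(d\theta)=\iint\frac{\chi(v)\varphi(v)\varphi(\theta^{-1}\cdot v)}{\kappa(v)}\,d\theta\,dv=\mathbb E\chi(e).
$$

By right invariance, $e$ may be replaced by $r(e)$ in the inner integral on the left. Taking $\chi$ to be a function of $(\vartheta(v),r(v))$ shows that the conditional law of $\vartheta(e)$ given $r$ is $\pi_r$. By (9), its density is proportional to

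$$
\exp\left(-\tfrac12\operatorname{tr}\big(\Sigma_e^{-1}\theta\,\Phi'(r)\Phi'(r)^\top\theta^\top\big)\right).
$$

This proves the lemma.

Now take $\Gamma'=\Gamma$. Since $ay-bu=aHe+(aG-b)u$, the candidates in (5) parametrize the orbit of $e$ bijectively. So the minimizer is unique and $\hat e=r(e)$. Comparing $y=\hat Gu+\hat H\hat e$ with (2) gives $e=\tilde\theta\cdot\hat e$. Thus $\tilde\theta=\vartheta(e)$, and (6) follows from Lemma 1. By (9),

$$
[e]_T[e]_T^\top=R+Q,\qquad Q\sim\mathcal W_{n_y}(d,\Sigma_e)\ \text{ independent of }R. \tag{11}
$$

The left side is $\mathcal W_{n_y}(NT,\Sigma_e)$. Dividing Laplace transforms gives the law of $R$, since $NT-d=\nu$. ∎

**Remark 1.** Comparing (4) and (6), the whole effect of estimating the weights is to replace $UU^\top$ by $U\Pi U^\top$, where $\Pi$ projects onto the orthogonal complement of the lagged residuals. In particular, $\hat G$ and $\hat H$ are unbiased whenever their means exist.

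**Remark 2.** The predictor coefficients do not share this property. For a scalar output, $\hat a=(1+h)^{-1}H^{-1}$ with $\tilde\theta=(g,h)$, so $\hat a_2$ has conditional bias $\mathbb E[h_1^2\mid\hat e]>0$. The nonlinear recursion from $\hat a$ to $\hat H$ removes this bias exactly. The proof needs all $T-1$ lags, since filters of a smaller positive degree are not closed under multiplication.

### 3.3 Confidence Regions

The covariance of $\hat G$ in Theorem 1 involves the true $H$. A likelihood ratio removes this dependence. For a candidate polynomial $X$ of degree less than $k$, let $r_X$ be the residual of the OLS problem

$$
\min_{a_0=I,\ b}\|a(y-Xu)-z^kbu\|_F^2, \tag{12}
$$

and put $R_X=[r_X]_T[r_X]_T^\top$.

**Theorem 2.** *Let $1\le k\le T$ and $[X]_k=[G]_k$. Then $R_X-R\sim\mathcal W_{n_y}(n_uk,\Sigma_e)$, independently of $R$. Consequently, $\det R/\det R_X$ has Wilks' distribution, the law of a product of independent variables*

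$$
\mathrm{Beta}\left(\frac{\nu-i+1}{2},\frac{n_uk}{2}\right),\qquad 1\le i\le n_y .
$$

*For a scalar output,*

$$
\frac{(R_X-R)/(n_uk)}{R/\nu}\sim F(n_uk,\nu).
$$

**Proof.** Since $G-X$ is divisible by $z^k$, the candidates in (12) form the orbit of $e$ under $\Gamma_k^g$. Lemma 1 and (9) give

$$
[e]_T[e]_T^\top=R_X+Q',\qquad Q'\sim\mathcal W_{n_y}(d-n_uk,\Sigma_e),
$$

with $Q'$ independent of $r_X$. The residual $\hat e$ is the point of least norm in the $\Gamma$-orbit of $r_X$. Hence $Q'$ is independent of $(R,R_X)$, and $R_X\succeq R$ by (9).

By (11), $Q=(R_X-R)+Q'$. Taking Laplace transforms conditionally on $R$ and dividing proves the first claim. The others are standard properties of independent Wishart matrices (Anderson, 2003, Section 8.4). ∎

If $\lambda_\delta$ is the $\delta$-quantile of this Wilks distribution, the region

$$
\{X:\det R\ge\lambda_\delta\det R_X\}
$$

contains the true parameters with probability exactly $1-\delta$. It uses no knowledge of $H$, $\Sigma_e$ or the system order. It is almost surely bounded. Indeed, $R_X\succeq R\succ0$, so a bound on $\det R_X$ bounds the residual $r_X=a'y-b'u$. This bounds $(a',b')$, and hence $[X]_k=[a'^{-1}b']_k$.

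**Remark 3.** Theorem 2 also holds under unknown linear feedback. Let $u=c+Fy$ with $F_0=0$, where $c$ is independent of $e$ and $\operatorname{rank}c_0=n_u$. With $S=(I-FG)^{-1}$,

$$
(I+h)e+gu=(I+h+gSFH)e+gSc .
$$

The map $(g,h)\mapsto(gS,h+gSFH)$ is a bijection of both $\Gamma$ and $\Gamma_k^g$. So $R$, and $R_X$ at the true $X$, equal their open-loop values for the input $c$.

## 4. The Cost of Estimating the Weighting Matrix

From now on, the inputs are i.i.d. $\mathcal N(0,\sigma_u^2I)$. We treat two cases together.

| Weights | $q$ | Estimator $\hat G_{\rm wls}$ | Normalized signal $w$ |
|---|---|---|---|
| known | $n_u$ | $\hat G^*$ in (3) | $u/\sigma_u$ |
| estimated | $n_u+n_y$ | $\hat G$ in (5) | $u/\sigma_u$ stacked on $\Sigma_e^{-1/2}e$ |

In both cases, $w$ is a standard Gaussian $q\times N$ polynomial. Unless stated otherwise, $N\ge q$ and $1\le k\le T$.

The errors will be compared with the Gaussian matrix

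$$
\Xi_k=\sigma_u^{-1}[H\Sigma_e^{1/2}\xi]_k,\qquad V_k=\mathbb E\|\Xi_k\|_F^2=\frac{n_u}{\sigma_u^2}\sum_{j<k}(k-j)\|H_j\Sigma_e^{1/2}\|_F^2,
$$

where $\xi$ is a standard Gaussian $n_y\times n_u$ polynomial. Only the first $k$ coefficients of $H$ enter, so neither quantity depends on $T$. For $0<\delta<1$, define

$$
\begin{aligned}
\nu_k&=N+(N-q)(T-k), & \tau&=\sqrt{2\log(9k/\delta)},\\
s_-&=\sqrt{\nu_k}-7\sqrt k(\sqrt q+\tau), & s_+&=\sqrt{\nu_k}+4\sqrt k(\sqrt N+\tau).
\end{aligned}
$$

### 4.1 Recursive Reduction

Project the first $k$ block rows of $\mathcal T_T(w)$ onto the orthogonal complement of the remaining rows, and let $J_k(w)$ be the Gram matrix of the result. Equivalently, $J_k(w)^{-1}$ is the leading $qk\times qk$ block of $(\mathcal T_T(w)\mathcal T_T(w)^\top)^{-1}$.

The next lemma gives its exact law. The proof runs the generalized Schur algorithm and uses rotational invariance at each step, as in the Bartlett decomposition and in Trotter (1984).

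**Lemma 2.** *There is a $q\times N$ polynomial $v$ of degree less than $k$ such that*

$$
J_k(w)=\mathcal T_k(v)\mathcal T_k(v)^\top,\qquad v_0=[L\ \ 0],\qquad LL^\top\sim\mathcal W_q(\nu_k,I),
$$

*where $L$ is $q\times q$, and $v_1,\dots,v_{k-1}$ are standard Gaussian and independent of each other and of $L$.*

**Proof.** We use downward induction on $k$. For $k=T$, choose an orthogonal matrix $O$, depending only on $w_0$, with $w_0O=[L\ 0]$, and put $v=wO$. This changes neither the Gram matrix nor the conditional law of the later coefficients.

Assume the claim for some $k\ge2$. Split the columns as $v=[v'\ v'']$, with $v'_0=L$ and $v''_0=0$. The matrix $J_{k-1}(w)$ is the Schur complement of the last diagonal block of $J_k(w)$. It is therefore obtained by projecting the last block row of $\mathcal T_k(v)$ out of the other rows.

The only nonzero block of that row is the invertible matrix $L$. So the projection simply deletes the $q$ columns containing this block. Of the columns belonging to $v'$, this leaves $\mathcal T_{k-1}(v')$. The columns belonging to $v''$ consist of a zero block column followed by $\mathcal T_{k-1}(v''/z)$. Hence

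$$
J_{k-1}(w)=\mathcal T_{k-1}(\tilde v)\mathcal T_{k-1}(\tilde v)^\top,\qquad \tilde v_t=[v'_t\ \ v''_{t+1}],\quad 0\le t\le k-2 .
$$

Here $\tilde v_0\tilde v_0^\top=LL^\top+v_1''v_1''^\top$ is Wishart with $\nu_k+N-q=\nu_{k-1}$ degrees of freedom. The later coefficients of $\tilde v$ are independent standard Gaussian matrices, independent of $\tilde v_0$. Rotating as in the first step completes the induction. ∎

Thus each additional time step adds exactly $N-q$ degrees of freedom. To bound the remaining Toeplitz part, we use a standard circulant embedding.

**Lemma 3.** *Let the coefficients of an $r\times c$ polynomial $f$ of degree less than $k$ be jointly centered Gaussian, with covariance at most $I$. With probability at least $1-4ke^{-\tau^2/2}$,*

$$
\|\mathcal T_k(f)\|\le\sqrt{2k}\,(\sqrt r+\sqrt c+\tau).
$$

**Proof.** By (F1), we may assume that $f$ is standard Gaussian. The matrix $\mathcal T_k(f)$ is a submatrix of a block circulant with $2k$ blocks, whose norm is $\max_{\omega^{2k}=1}\|f(\omega)\|$. The real and imaginary parts of $f(\omega)$ are standard Gaussian matrices multiplied by scalars $\alpha,\beta\ge0$ with $\alpha^2+\beta^2=k$. Apply (F2) to these at most $4k$ matrices and use $\alpha+\beta\le\sqrt{2k}$. ∎

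In the notation of Lemma 2, $J_k(w)\succeq\mathcal T_k(v')\mathcal T_k(v')^\top$ and $\mathcal T_k(v')=I_k\otimes L+\mathcal T_k(v'-L)$. Also, $\|\mathcal T_k(v)\|\le\|L\|+\|\mathcal T_k(v-v_0)\|$. By (F2) and Lemma 3, each of the bounds

$$
\lambda_{\min}(J_k(w))^{1/2}\ge\sqrt{\nu_k}-\sqrt q-\tau-\sqrt{2k}(2\sqrt q+\tau), \tag{13}
$$

$$
\lambda_{\max}(J_k(w))^{1/2}\le\sqrt{\nu_k}+\sqrt q+\tau+\sqrt{2k}(\sqrt q+\sqrt N+\tau)\le s_+ \tag{14}
$$

fails with probability at most $(4k+1)e^{-\tau^2/2}$. Lemma 2 also gives

$$
\mathbb EJ_k(w)=\operatorname{diag}_{0\le j<k}\big((\nu_k+N(k-1-j))I_q\big)\preceq\big((N-q)T+qk\big)I. \tag{15}
$$

### 4.2 Upper Bound

**Theorem 3.** *Suppose that $s_->0$. In both cases, for every system (1), every seminorm and every $x\ge0$,*

$$
\mathbb P\big(|[\hat G_{\rm wls}-G]_k|>x\big)\le\mathbb P\big(|\Xi_k|>s_-x\big)+\delta . \tag{16}
$$

*In particular, with probability at least $1-2\delta$,*

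$$
\|[\hat G_{\rm wls}-G]_k\|_F\le\Big(1+\sqrt{2\log(1/\delta)}\Big)\frac{\sqrt{V_k}}{s_-}. \tag{17}
$$

**Proof.** Consider estimated weights first. Theorem 1 expresses the covariance through the residuals, whereas Lemma 2 concerns the true innovations. We transfer the bound from one to the other.

Normalizing $u$ and $e$ does not change the row space of $\Phi(e)$. So the residual of the normalized problem is $\Sigma_e^{-1/2}\hat e$. Let $\hat w$ be $u/\sigma_u$ stacked on this residual, and let $(g,h)$ be the error pair $\tilde\theta$ of the normalized problem. Then

$$
H^{-1}(\hat G-G)=\sigma_u^{-1}\Sigma_e^{1/2}g,\qquad w=(I+\Delta)\hat w,\qquad \Delta=\begin{bmatrix}0&0\\g&h\end{bmatrix}.
$$

The matrix $\mathcal T_T(I+\Delta)$ is invertible and block upper triangular. Hence the last $T-k$ block rows of $\mathcal T_T(w)$ and of $\mathcal T_T(\hat w)$ span the same space, and

$$
J_k(w)=MJ_k(\hat w)M^\top,\qquad M=I+\mathcal T_k(\Delta),\qquad\det M=1. \tag{18}
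$$

Put $s=\lambda_{\min}(J_k(w))^{1/2}$ and $\hat s=\lambda_{\min}(J_k(\hat w))^{1/2}$. The rows of $\mathcal T_T(\hat w)$ are those of the normalized $\hat\Phi$, together with the residual rows, which are orthogonal to them. By Theorem 1, given $\hat w$, the rows of $[g_0\cdots g_{k-1}\ h_1\cdots h_{k-1}]$ are therefore independent centered Gaussian vectors. Their common covariance is a principal submatrix of $J_k(\hat w)^{-1}$, and so it is at most $\hat s^{-2}I$.

Applying Lemma 3 conditionally to $\hat s\,[g\ \ h]$, we obtain

$$
\zeta:=\hat s\,\|\mathcal T_k(\Delta)\|\le\sqrt{2k}(2\sqrt q+\tau) \tag{19}
$$

except with probability $4ke^{-\tau^2/2}$. By (18), $J_k(\hat w)^{-1}=M^\top J_k(w)^{-1}M$. Taking norms gives $1/\hat s\le(1+\zeta/\hat s)/s$, that is,

$$
\hat s\ge s-\zeta .
$$

Combine this with (13) and (19), and use $1+4\sqrt2<7$. It follows that $\hat s\ge s_-$ except with probability $(8k+1)e^{-\tau^2/2}\le\delta$.

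For known weights, put $\hat w=w$ and $M=I$, and use (4) in place of Theorem 1. The same bound on $\hat s$ then follows from (13).

In both cases, given $\hat w$, the error $[\hat G_{\rm wls}-G]_k$ is centered Gaussian with covariance at most that of $\Xi_k/\hat s$. Now (F1) gives (16). Finally, $\|\Xi_k\|_F$ has mean at most $\sqrt{V_k}$ and is $\sqrt{V_k}$-Lipschitz in $\xi$, so Gaussian concentration gives (17). ∎

**Remark 4.** The bound (17) is of order $((N-q)T)^{-1/2}$ once $k\le T/2$ and $(N-q)T$ exceeds a constant multiple of $k(q+\log(9k/\delta))$. This condition does not depend on the system, even if its output grows exponentially. It can be met with $N=q+1$.

**Remark 5.** Unknown deterministic initial states, collected in a matrix $X_0$, amount to adding $C(A-KC)^tX_0$ to $e_t$. If $A-KC$ is stable, then $\mu^2=\sum_{t\ge0}\|\Sigma_e^{-1/2}C(A-KC)^tX_0\|_F^2$ is finite. The likelihood ratio of this shift has second moment at most $e^{\mu^2}$. By the Cauchy–Schwarz inequality, (17) then fails with probability at most $e^{\mu^2/2}\sqrt{2\delta}$, for every $T$.

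### 4.3 Lower Bound

For known weights, let $\mathcal S$ be the class of all systems (1) with given $\Sigma_e$ and $[H]_T$. For estimated weights, let $\mathcal S$ be the class with given $\Sigma_e$ and $[H]_k$. In each case, $\Xi_k$ has the same law throughout $\mathcal S$. Competing estimators may use the given quantities, although (5) does not.

**Theorem 4.** *In both cases, every estimator $\check G$ of $[G]_k$ satisfies, for every seminorm and every $x\ge0$,*

$$
\sup_{\mathcal S}\mathbb P\big(|\check G-[G]_k|>x\big)\ge\mathbb P\big(|\Xi_k|>s_+x\big)-\delta, \tag{20}
$$

$$
\sup_{\mathcal S}\mathbb E\|\check G-[G]_k\|_F^2\ge\frac{V_k}{(N-q)T+qk}. \tag{21}
$$

*For $N<q$, these bounds hold with $N$ replaced by $q$. In particular, if $N\le q$, no estimator is uniformly consistent as $T\to\infty$.*

**Proof.** The case $N<q$ follows from the case $N=q$, since an estimator may ignore rollouts. For $N=q$ the bounds do not depend on $T$, which gives the last claim. For $N\ge q$, we compute the posterior under a flat prior and then approximate that prior by proper ones.

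*Step 1: parametrization.* For estimated weights, put $\bar H=\sum_{j<k}H_jz^j$ and $\Gamma'=\Gamma_k^h$. For known weights, put $\bar H=H$ and $\Gamma'=\Gamma_T^h$. In the latter case $\Phi'=U$, so (10) is well defined already for $N\ge n_u$.

The data are equivalent to $(u,v)$ with $v=\bar H^{-1}y$, and

$$
e=\psi\cdot v,\qquad \psi=(g,h)=(-H^{-1}G,\ H^{-1}\bar H-I).
$$

As the system ranges over $\mathcal S$, the parameter $\psi$ ranges over all of $\Gamma'$. Given $u$, the density of $v$ is $\varphi(\psi\cdot v)$. The target $[G]_k=-[\bar Hg]_k$ is linear in $\psi$. Fix a nondecreasing $\phi$ with values in $[0,1]$, and define the loss

$$
\ell(\psi,v)=\phi\big(|\check G(u,v)+[\bar Hg]_k|\big).
$$

*Step 2: the flat prior.* By (8), the measure $\pi_v$ in (10) is Gaussian. Under it, $[g]_k$ is a translate of $\Sigma_e^{1/2}ZJ^{-1/2}$. Here $J=J(u,v)$ is the Gram matrix of the first $k$ block rows of $U$, after all other rows of $\Phi'(v)$ have been projected out.

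The span of those other rows is constant on orbits, by the argument leading to (18). Hence $J$ is constant on orbits. Moreover, $J(u,e)/\sigma_u^2$ is a principal submatrix of $J_k(w)$.

Define $\Xi(J)=[\bar H\gamma]_k$, where $[\gamma]_k=\Sigma_e^{1/2}ZJ^{-1/2}$ and $Z$ is an independent standard Gaussian matrix. By (F1),

$$
\int\ell(\psi,v)\,\pi_v(d\psi)\ge\beta(u,v):=\mathbb E_Z\,\phi\big(|\Xi(J(u,v))|\big).
$$

*Step 3: proper priors.* Let $\mathcal B_j\subset\Gamma'$ be the box in which every entry of $g_t$ and $h_t$ has absolute value at most $j^{t+1}$. Fix $\theta\in\Gamma'$. By (7), for $\psi\in\mathcal B_j$, the coefficients of $z^t$ in $\theta\circ\psi$ and in $\psi$ differ by $\mathcal O(j^t)$ as $j\to\infty$. Therefore

$$
\varepsilon_j(\theta):=\frac{\operatorname{vol}\{\psi\in\mathcal B_j:\theta\circ\psi\notin\mathcal B_j\}}{\operatorname{vol}\mathcal B_j}\longrightarrow0 .
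$$

Since $0\le\ell\le1$, Step 2 implies

$$
\int_{\mathcal B_j}\ell\,d\pi_v\ge\pi_v(\mathcal B_j)\big(\beta(u,v)-\pi_v(\mathcal B_j^c)\big).
$$

Multiply by $\kappa(v)/\operatorname{vol}\mathcal B_j$, integrate over $v$, and average over $u$. The left side becomes the average risk over $\mathcal B_j$. After the substitution $e=\psi\cdot v$, the right side becomes

$$
\frac1{\operatorname{vol}\mathcal B_j}\int_{\mathcal B_j}\mathbb E\big[\beta(u,\psi^{-1}\cdot e)-\pi_{\psi^{-1}\cdot e}(\mathcal B_j^c)\big]d\psi
=\mathbb E\beta(u,e)-\mathbb E\int\varepsilon_j\,d\pi_e .
$$

Here we used that $\beta$ is constant on orbits, and that $\pi_{\psi^{-1}\cdot e}(\mathcal B_j^c)=\pi_e\{\theta:\theta\circ\psi\notin\mathcal B_j\}$ by right invariance. Dominated convergence now gives

$$
\sup_{\mathcal S}\mathbb E\phi\big(|\check G-[G]_k|\big)\ge\mathbb E\phi\big(|\Xi(J(u,e))|\big). \tag{22}
$$

*Step 4: evaluation.* By (14), $J(u,e)\preceq\sigma_u^2s_+^2I$ with probability at least $1-\delta$. Taking $\phi$ to be the indicator of $(x,\infty)$ and using (F1) proves (20).

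By scaling and monotone convergence, (22) extends to the squared Frobenius norm. Convexity of the matrix inverse and (15) give

$$
\mathbb EJ^{-1}\succeq(\mathbb EJ)^{-1}\succeq\frac{I}{\sigma_u^2((N-q)T+qk)} .
$$

This proves (21). ∎

**Remark 6.** Theorem 4 remains true if $A$ and $A-KC$ are required to be stable. Given $H$, let $P$ be the polynomial $\log H$ modulo $z^T$. The entire function $\exp P(z)$ is everywhere invertible and has the same first $T$ coefficients as $H$. A sufficiently long Taylor polynomial of it is invertible on the closed unit disc. Its shift realization has $A$ nilpotent and $A-KC$ stable. The proof does use that the order and the gains are unrestricted, and better rates are possible on smaller classes.

### 4.4 Convergence Rate

For fixed $n_u$ and $n_y$, both $s_-$ and $s_+$ equal $(1+o(1))\sqrt{(N-q)T}$ when $k\log(9k/\delta)=o(T)$, uniformly in $N>q$. In this range, (16) and (20) match in every seminorm. For fixed $k$, the mean squared errors match as well.

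**Corollary 1.** *Fix $k$ and $N>q$. As $T\to\infty$,*

$$
\inf_{\check G}\sup_{\mathcal S}\mathbb E\|\check G-[G]_k\|_F^2=(1+o(1))\times
\begin{cases}\dfrac{V_k}{(N-n_u)T}&\text{for known weights},\\[2ex]\dfrac{V_k}{(N-n_u-n_y)T}&\text{for estimated weights}.\end{cases}
$$

*The estimate $[\hat G_{\rm wls}]_k$ attains these risks, and it is exactly unbiased for all sufficiently large $T$.*

**Proof.** The lower bound is (21). By the proof of Theorem 3, the risk of WLS is at most $V_k\,\mathbb E\hat s^{-2}$, and the law of $\hat s$ does not depend on the system. Moreover, $\mathbb P(\nu_k\hat s^{-2}>1+\eta)\to0$ for each $\eta>0$. It remains to show that $\nu_k\hat s^{-2}$ has a bounded second moment for large $T$.

By (18) and Lemma 2, $\det J_k(\hat w)=\det J_k(w)\ge\det(LL^\top)^k$. Bounding all eigenvalues but the smallest by the trace gives

$$
\frac{\nu_k}{\hat s^2}\le\left(\frac{\operatorname{tr}J_k(\hat w)}{\nu_k}\right)^{qk-1}\left(\frac{\nu_k^q}{\det LL^\top}\right)^k .
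$$

Since $\mathbb E[M\mid\hat w]=I$, convexity gives $\operatorname{tr}J_k(\hat w)\le\mathbb E[\operatorname{tr}J_k(w)\mid\hat w]$. By Jensen's inequality and Lemma 2, each moment of the first factor is bounded in $T$.

The determinant of $LL^\top$ is a product of independent $\chi^2$ variables with $\nu_k,\dots,\nu_k-q+1$ degrees of freedom. So each fixed moment of the second factor is bounded for large $T$. The Cauchy–Schwarz inequality gives the required bound. The error is thus integrable for large $T$, and its conditional mean is zero. ∎

**Remark 7.** The Cramér–Rao bound is $(1+o(1))V_k/(NT)$ in both cases, so it detects neither loss. The later Markov parameters cost $n_u$ rollouts, and the noise model costs $n_y$ more. As in Neyman and Scott (1948), the gap arises because the number of nuisance parameters is proportional to the sample size.

## 5. Examples

For $k=1$, the risk has a closed form. The matrix $J_1(\hat w)$ is block diagonal, and by (18) its input block equals that of $J_1(w)$. By Lemma 2, this block is $\mathcal W_{n_u}(\nu_1,I)$ with $\nu_1=(N-q)T+q$. The formula for the mean of an inverse Wishart matrix gives

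$$
\mathbb E\|\hat D-D\|_F^2=\frac{n_u\operatorname{tr}\Sigma_e}{\sigma_u^2\,\big((N-q)T+q-n_u-1\big)},
$$

whenever the denominator is positive.

He et al. (2024) simulate a scalar double integrator and a system with two inputs and two outputs, both with $\sigma_u=1$ and $\Sigma_e=I$. The following values are exact for these two systems, and for all others with the same numbers of inputs and outputs.

| | $n_u=n_y=1$ | $n_u=n_y=2$ |
|---|---|---|
| Risk for $D$, known weights | $1/((N-1)T-1)$ | $4/((N-2)T-1)$ |
| Risk for $D$, estimated weights | $1/((N-2)T)$ | $4/((N-4)T+1)$ |
| Least $N$ for uniform consistency, known weights | 2 | 3 |
| Least $N$ for uniform consistency, estimated weights | 3 | 5 |

For the scalar system with $T=30$, the earlier error bounds require more than 240 rollouts, and a predictor fit at the last instant requires 59. With three rollouts, Theorem 2 already gives an exact confidence region for the first $k$ Markov parameters, from the $F(k,31)$ distribution.

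## 6. Conclusion

When the weighting matrix is estimated from all samples, WLS has an exact finite-sample theory. Its error is Gaussian given the residuals, and the classical likelihood ratio regions have their nominal coverage. For the leading Markov parameters and long rollouts, it is minimax optimal to first order, and $N$ rollouts with estimated weights are as informative as $N-n_y$ rollouts with known weights. The exact laws rely on Gaussian innovations and a time-invariant innovations form, and the rollout counts are for white Gaussian inputs. It remains open whether the same counts hold for other distributions, and how far input design can reduce them.
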